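\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lift}{\mathsf{Lift}}
\newcommand{\Red}{\mathsf{Reduce}}
\newcommand{\Tile}{\mathsf{Tile}}
\newcommand{\Exch}{\mathsf{Exchange}}

\begin{document}

\title{Halfspace regeneration method for convex optimization with nonsmooth functional constraints: linear convergence in linear memory at high accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
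\maketitle

\begin{abstract}
We study convex problems in $n$ variables with $m$ nonsmooth functional constraints over a simple convex body. The functions are normalized to be bounded by one, an oracle returns their values and subgradients and repeats its answer when a query is repeated, and memory is counted in bits between oracle calls. We propose a deterministic Halfspace Regeneration Method (HRM), which rebuilds its halfspace approximations from short descriptions of their linearization points instead of storing them. When $\log(1/\varepsilon)\ge n^{3/2}\log n+\log(m+2)$, HRM finds an $\varepsilon$-optimal and $\varepsilon$-feasible point with $\mathcal{O}(n\log(1/\varepsilon))$ bits, the order needed to write the answer, and $\mathcal{O}((mn^4+n^{\mathcal{O}(\sqrt n)})\log(1/\varepsilon))$ oracle calls. The best earlier bound we know of for this memory grows as $\log^n(1/\varepsilon)$. Blanchard, Zhang and Jaillet asked whether that power is necessary, and our result shows that for first-order convex optimization it is not. We also obtain a trade-off between memory and oracle calls.
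\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ethods} that treat one constraint at a time are popular in control, signal processing and learning because they keep very little information: an iterate, a gradient and one halfspace. Their general guarantees, however, are sublinear. Cutting-plane methods converge linearly on the same problems, but they maintain an $n\times n$ matrix. This paper asks whether linear convergence requires that much memory. We consider
\begin{equation}\label{eq:prob}
\begin{array}{rl}
f^*=&\min\limits_{x\in\Y\subset\R^n} f(x)\\
&\text{subject to } h_j(x)\le 0\quad\forall j\in[m],
\end{array}
\end{equation}
where $[m]=\{1,\dots,m\}$, the functions $f,h_j:\R^n\to\R$ are convex and possibly nonsmooth, and $\Y$ is a known convex body with an easy projection. The case $m=0$ is allowed. An \emph{$\varepsilon$-solution} is a point $x\in\Y$ with $f(x)\le f^*+\varepsilon$ and $h_j(x)\le\varepsilon$ for all $j$.

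\medskip
\noindent\textbf{Related work.} Random feasibility steps \cite{Pol:01} were combined with gradient steps in \cite{Ned:11,NecSin:22}. Our starting point is the Stochastic Halfspace Approximation Method (SHAM) of Singh and Necoara \cite{SinNec:24}, in which the point where a constraint is linearized may differ from the point being projected. For a smooth objective and linearly regular constraints, SHAM has rate $\mathcal{O}(1/\sqrt k)$, up to a logarithm, and rate $\mathcal{O}(1/k)$ under strong convexity. Geometric decay to a prescribed tolerance is proved in \cite{ChaNed:26}, with a stepsize that shrinks with the tolerance. For unconstrained nonsmooth functions with quadratic growth and a regular active manifold, \cite{DavJia:22} obtains the local complexity $\mathcal{O}(\log^3(1/\varepsilon))$.

Without such structure, the question belongs to the study of memory and oracle complexity proposed by Woodworth and Srebro \cite{WooSre:19}. For Lipschitz convex minimization on the unit ball at high accuracy, $\Omega(n\log(1/\varepsilon))$ calls \cite{NemYud:83} and $\Omega(n\log(1/\varepsilon))$ bits \cite{WooSre:19} are necessary. Vaidya's method \cite{Vai:96} attains the first bound with memory quadratic in $n$, and the subgradient method attains the second with $\mathcal{O}(\varepsilon^{-2})$ calls. Lower bounds show that the optimal dependence on $n$ cannot in general be attained in both resources together \cite{MarSha:22,BlaZha:23a,ChePen:23}. Stronger ones hold for feasibility problems at moderate accuracy \cite{Bla:24}.

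The closest earlier work is that of Blanchard, Zhang and Jaillet \cite{BlaZha:23b}. For $1\le r\le n$, their recursive cutting-plane method uses $\mathcal{O}(\frac{n^2}{r}\log\frac1\varepsilon)$ bits and $\mathcal{O}((C\frac nr\log\frac1\varepsilon)^r)$ calls to a separation oracle, where $C$ is an absolute constant. At the optimal memory ($r=n$) the number of calls grows as $\log^n(1/\varepsilon)$, and they ask whether this is necessary \cite[Section 3]{BlaZha:23b}.

\medskip
\noindent\textbf{Contributions.} Our results need only convexity, feasibility, a normalization and a repeatable first-order oracle (Assumptions \ref{as:1} and \ref{as:2}). We use no smoothness, growth condition or constraint qualification.\\
$(i)$ We use the freedom in the linearization point to compress halfspaces. HRM places $n$ linearization points so that their halfspaces describe the shape of a level set, while most coordinates of each point can be recomputed from the earlier halfspaces.\\
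$(ii)$ For $\log(1/\varepsilon)\ge n^{3/2}\log n+\log(m+2)$, HRM finds an $\varepsilon$-solution with $\mathcal{O}(n\log(1/\varepsilon))$ bits and $\mathcal{O}((mn^4+n^{\mathcal{O}(\sqrt n)})\log(1/\varepsilon))$ calls. Thus, at the optimal memory, the power of $\log(1/\varepsilon)$ drops from $n$ to its optimal value $1$, and the factor in front is subexponential in $n$.\\
$(iii)$ In the same range of $\varepsilon$ and for every integer $1\le p\le\sqrt n$, HRM works with $\mathcal{O}(\frac{n^2}{p^2}\log\frac1\varepsilon)$ bits and $\mathcal{O}(n^4(m+n(9p^4)^p)\log\frac1\varepsilon)$ calls. For this memory, the bound of \cite{BlaZha:23b} grows as $\log^{p^2}(1/\varepsilon)$.

HRM uses function values, so the question of \cite{BlaZha:23b} remains open for feasibility with a separation oracle alone. We count memory between oracle calls, as in \cite{WooSre:19}, whereas \cite{BlaZha:23b} also bounds the workspace of the intermediate computations.

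Recursion over blocks of coordinates, with repeated queries in place of stored cuts, is an idea of \cite{BlaZha:23b}. There, each level of the recursion runs a cutting-plane method and costs a factor $\log(1/\varepsilon)$. Here the recursion only solves triangular linear systems, with a number of calls independent of $\varepsilon$. We also use shallow-cut ellipsoids \cite{GLS:88}, the exchange algorithm for barycentric spanners \cite{AweKle:08}, and column pivoting and iterative refinement \cite{Hig:02}.

\medskip
\noindent\textbf{Content.} Section II fixes the model, Section III describes HRM, and Section IV analyzes it. Section V discusses the scope of the results. The lemmas are proved in the Appendix.

\section{Notations and key assumptions}
We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean and spectral norms, $\B$ for the unit ball, $e_i$ for the coordinate vectors and $\Pi_\Y$ for the projection onto $\Y$. Linear functionals are row vectors. For $J\subseteq[n]$, $\R^J$ is the space of vectors supported on $J$, and $x[J]$, $A[J]$ are the corresponding entries or columns. All constants in $\mathcal{O}(\cdot)$ are absolute.

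\begin{assumption}\label{as:1}
We have $n\ge2$ and $\B\subseteq\Y\subseteq n\B$. The feasible set $\X$ of \eqref{eq:prob} is nonempty, and $|f|,|h_j|\le1$ on $\Y$.
\end{assumption}

Apart from feasibility, this is a normalization. A ball or a box satisfies the inclusions after a shift and a diagonal scaling. By John's theorem, any convex body does so after an affine change of variables.

\begin{assumption}\label{as:2}
An oracle call at $(x,j)\in\Y\times\{0,\dots,m\}$ returns the value and a subgradient of $f$ at $x$ and, if $j\ge1$, the value and a subgradient of $h_j$ at $x$. Equal queries receive equal answers.
\end{assumption}

One call therefore provides one halfspace approximation of one constraint, as in an iteration of SHAM. Repeatability is also assumed in \cite{BlaZha:23b}. An algorithm \emph{uses $M$ bits} if it has a state in $\{0,1\}^M$, each query and the output are functions of the state, and the next state is a function of the current state and the oracle's answer \cite{WooSre:19}, \cite[Definition 2.1]{BlaZha:23b}. The set $\Y$ and the parameters are known to these functions.

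Fix $\varepsilon\in(0,1]$ and an integer $1\le p\le\sqrt n$. After adding fewer than $n$ dummy variables that range over a unit ball, which preserves Assumption \ref{as:1}, we may suppose that $p^2$ divides $n$. Put
\begin{gather*}
b=n/p,\quad q=n/p^2,\quad \nu=16n^2,\quad\kappa=(9b)^p,\\
L=\lceil 2\log(1/\varepsilon)+n^{3/2}\log n\rceil+1,\\
\Delta=\lceil L/p^2\rceil,\qquad\omega=2^{-L}.
\end{gather*}
Since $\Delta\ge p\log n$, we have $\log(n\kappa)=\mathcal{O}(\Delta)$. Define
\[
\varphi_0=\tfrac\varepsilon4 f,\quad \varphi_j=\tfrac\varepsilon4f+\tfrac34h_j\ \ (j\in[m]),\quad F=\max_{0\le j\le m}\varphi_j .
\]
Let $F^*=\min_\Y F$ and $\K_t=\{x\in\Y:F(x)\le t\}$. Then $|F|\le1$ on $\Y$ and $\K_1=\Y$. A \emph{level} is a number $t\in\omega\Z\cap[F^*,1]$. It is \emph{final} if $t-F^*\le2\omega$. A point $z\in\K_t$ is a \emph{center} of $\K_t$ if
\begin{equation}\label{eq:center}
\K_t-z\subseteq\nu\,\C,\quad\text{where }\ \C=(\K_t-z)\cap(z-\K_t).
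\end{equation}
For example, $0$ is a center of $\K_1$.

\begin{lemma}\label{lem:level}
$(i)$ If $t$ is final, every point of $\K_t$ is an $\varepsilon$-solution.
$(ii)$ If $F^*\le s\le t$ and $t>F^*$, then $\K_s$ contains a translate of $\frac{s-F^*}{t-F^*}\K_t$.
$(iii)$ If $z$ is a center at a nonfinal level, then $(\omega/\nu)\B\subseteq\C\subseteq n\B$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

In case $(iii)$, $\|\cdot\|_\C$ denotes the norm with unit ball $\C$, and $\|\cdot\|_*$ its dual. Both are within a factor $2^{\mathcal{O}(L)}$ of the Euclidean norm.

A \emph{scan} of a point $x$ returns a value $\bar F(x)$ and a \emph{label} $j$, to which we attach a vector $g(x,j)$. If $x\notin\Y$, then $\bar F(x)=+\infty$, $j=m+1$ and $g(x,j)=x-\Pi_\Y(x)$. If $x\in\Y$, the scan makes $m+1$ calls. It returns the largest of the numbers $\omega\lceil\varphi_j(x)/\omega\rceil$ and an index attaining it, and $g(x,j)$ is the subgradient of $\varphi_j$ formed from the oracle's answer. For any level $s$, we have $x\in\K_s$ if and only if $\bar F(x)\le s$. Otherwise, by convexity,
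\begin{equation}\label{eq:sep}
g(x,j)\ne0,\qquad\langle g(x,j),u-x\rangle\le0\quad\forall u\in\K_s.
\end{equation}
Given $x$ and $j$, at most one call reproduces $g(x,j)$.

To \emph{test} a vector $y$, we scan $z+y$ and $z-y$. Either $y\in\C$, or we obtain a sign $\sigma$ and a label $j$ such that $g=g(z+\sigma y,j)$ satisfies $|\langle g,v\rangle|\le\sigma\langle g,y\rangle$ for all $v\in\C$. The right side is positive because $\C$ has nonempty interior. The \emph{cut} $a=g^\top/\langle g,y\rangle$ then satisfies
\begin{equation}\label{eq:cut}
\|a\|_*\le1,\qquad ay=1.
\end{equation}

\section{Algorithm}
A cutting-plane method uses its matrix to represent the shape of a level set. We represent this shape by $n$ halfspace approximations arranged in $p$ layers, with the coordinates split into $p$ blocks. A linearization point of layer $k$ differs from the center only in the first $k$ blocks. We store block $k$ of this offset, at reduced precision. Its other blocks are determined by requiring the offset to be parallel to the hyperplanes of the earlier layers.

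Let $\eta=2^{-C_0L}$, where the integer $C_0$ is a sufficiently large absolute constant, and let $[\cdot]_\eta$ denote entrywise rounding to $\eta\Z$. A \emph{word} is a string of $\mathcal{O}(L)$ bits. Until Algorithm \ref{alg}, fix a nonfinal level $t$ and a center $z\in(\eta\Z)^n$ of $\K_t$.

\medskip
\noindent\textbf{Frames.} A \emph{frame of depth $k$} consists of disjoint sets $J_1,\dots,J_k\subseteq[n]$ of size $b$ and matrices $U_1,\dots,U_k\in(\eta\Z)^{b\times n}$. We write $J_{<l}$, $J_{\le l}$ for unions and $U_{<l}$, $U_{\le l}$ for stacked matrices. For each $l\le k$ we require:
\begin{itemize}
\item[(F1)] $U_l[J_{<l}]=0$, and each row of $U_l$ is a functional of dual norm at most $2$ minus a combination of rows of $U_{<l}$;
\item[(F2)] $\|x\|_\C\le4b\|U_lx\|_\infty$ if $x\in\R^{J_{\le l}}$ and $U_{<l}x=0$.
\end{itemize}
By induction, the diagonal blocks $D_l=U_l[J_l]$ are invertible.

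The matrices $U_l$ are never stored. The \emph{record} of layer $l$ contains $J_l$ and, for each of the $b$ rows, a sign, a label and a vector $s\in\R^{J_l}$ called its \emph{address}. It also contains a coarse approximation $\hat D_l$ of $D_l$ with
\begin{equation}\label{eq:Dhat}
\|\hat D_l^{-1}\|\,\|D_l-\hat D_l\|\le\eta^{1/p}.
\end{equation}
To \emph{solve} $D_lv=r$ means to start from $v=0$ and repeat
\begin{equation}\label{eq:refine}
v\leftarrow[v+\hat D_l^{-1}(r-D_lv)]_\eta
\end{equation}
exactly $2p$ times. Row systems $\mu D_l=r$ are solved likewise. The next two routines use a frame of depth $k-1$, where $k\le p+1$. Their arithmetic is exact except for the stated roundings.

$\Lift_k(s,w)$ takes a vector $s\in(\eta\Z)^n$ supported on at most $b$ coordinates outside $J_{<k}$, and vectors $w_1,\dots,w_{k-1}\in\R^b$. It starts from $y=s$. For $l=k-1,\dots,1$, it solves $D_lv=[w_l]_\eta-U_ly$ and sets $y[J_l]=v$. It returns $y$.

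$\Red_k(a,I)$ takes a row $a$ and a set $I$ of at most $b$ columns outside $J_{<k}$. It replaces $a$ by the entries of $[a]_\eta$ in $J_{<k}\cup I$. For $l=1,\dots,k-1$, it solves $\mu_lD_l=a[J_l]$, erases $a[J_l]$, subtracts $\mu_lU_l$ from the remaining entries, and erases $\mu_l$. It returns $[a[I]]_\eta$. A returned entry does not depend on the other elements of $I$. These entries therefore define a full row $\Red_k(a)$, which we set to zero on $J_{<k}$. For $k=p+1$, the routine instead keeps and returns $\mu=(\mu_1,\dots,\mu_p)$.

\medskip
\noindent\textbf{Regeneration.} The row of $U_k$ with address $s$, sign $\sigma$ and label $j$ is \emph{defined} to be the row $u$ given by
\begin{equation}\label{eq:row}
\begin{gathered}
y=\Lift_k(s,0),\qquad g=g(z+\sigma y,j),\\
u=\Red_k\big(g^\top/\langle g,y\rangle\big).
\end{gathered}
\end{equation}
A \emph{tile} is a submatrix with at most $q$ rows and $q$ columns. The routine $\Tile_k$ computes a requested tile of $U_k$ from \eqref{eq:row}. It runs the lifts for the requested rows simultaneously, obtains their cuts, erases the lifts, and runs the reductions simultaneously. Whenever $\Lift_k$ or $\Red_k$ needs a product with part of $U_l$, $l<k$, it accumulates the product tile by tile through $\Tile_l$, erasing each tile after use. By Assumption \ref{as:2}, every regeneration of an entry gives the same number.

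\medskip
\noindent\textbf{Choice of the linearization points.} Suppose that a frame of depth $k-1<p$ is available. For $s$ supported outside $J_{<k}$, let $\ell(s)$ be the unique vector in $s+\R^{J_{<k}}$ with $U_{<k}\ell(s)=0$, and put $N_k(s)=\|\ell(s)\|_\C$.

The routine $\Exch(J,\alpha,\beta)$ takes a set $J$ of at most $b$ coordinates outside $J_{<k}$, and powers of two $\alpha,\beta$ such that
\begin{equation}\label{eq:ab}
\alpha\|s\|_\infty\le N_k(s)\le\beta\|s\|_\infty\qquad\forall s\in\R^J.
\end{equation}
It maintains a square matrix $D$ acting on $\R^J$, initially $\alpha/8$ times the identity, and examines its rows $r$ in turn:
\begin{enumerate}
\item Let $s^*=D^{-1}e_r/3$. If $\|s^*\|_\infty>2/\alpha$, scale $s^*$ down to this norm. Round $s^*$ to multiples of $1/(16\beta)$ to obtain $s$, and test $y=\Lift_k(s,0)$.
\item If the test gives a cut $a$, replace row $r$ by $\Red_k(a,J)$, record $s$, the sign and the label for this row, and start again from the first row.
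\end{enumerate}
It stops when all rows pass their tests consecutively.

To build layer $k$, we start from $J=\emptyset$ and add $b$ coordinates one at a time. For each candidate $i$, we run $\Exch(J\cup\{i\},\alpha_0,\beta_0)$, where
\[
\alpha_0=2^{-\lceil\log n\rceil},\qquad\beta_0=2^{\lceil\log(n\kappa\nu/\omega)\rceil}.
\]
We add the candidate whose resulting matrix $D$ has the largest value of $\min\{\|Ds\|_\infty:s_i=1\}$. This defines $J_k$. With $D$ the matrix obtained for $J_k$, round $1/(2\|D^{-1}\|_\infty)$ down and $4b\|D\|_\infty$ up to powers of two $\alpha_k$ and $\beta_k$. A last run $\Exch(J_k,\alpha_k,\beta_k)$ supplies the addresses, signs and labels of the layer, together with $D_k$. We obtain $\hat D_k$ by rounding $D_k$ to multiples of the largest power of two not exceeding $\alpha_k\eta^{1/p}/(16b^3)$, and we erase $D_k$.

\medskip
\noindent\textbf{The method.} Given a frame of depth $p$, put $U=U_{\le p}$. Each stage of HRM runs an ellipsoid method in the coordinates $U(x-z)$, where a short description of the ellipsoid is accurate enough. We write $\E=w+S\B$, with $S$ symmetric positive definite, and put $\vartheta=2^{-\Delta}/(4n)$.

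\begin{algorithm}[H]
\caption{(HRM)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $t=1$ and $z=\hat x=0$.
\FOR{$p^2$ stages}
\STATE Build the records of a frame of depth $p$ for $(t,z)$, discarding the old ones. Set $\E=2n\kappa\nu\B$.
\LOOP
\STATE Scan the points $z+\Lift_{p+1}(0,w\pm Se_i/(4n))$, $i\in[n]$. Let $\tau$ be the largest value, attained at $x$ with label $j$.
\IF{$\tau<t$}
\STATE Set $t=\tau$ and $\hat x=x$.
\STATE If $\lambda_{\min}(S)\le\vartheta$, set $z=z+\Lift_{p+1}(0,w)$ and end the stage.
\ENDIF
\STATE Let $g=g(x,j)$ and $\mu=\Red_{p+1}(g^\top/\|g\|)$.
\STATE Replace $\E$ by an ellipsoid containing the set $\{u\in\E:\mu(u-w)\le\|\mu S\|/(2n)\}$.
\ENDLOOP
\ENDFOR
\STATE Return $\hat x$.
\end{algorithmic}
\end{algorithm}

To update $\E$, we take the smallest ellipsoid $\E'$ containing the displayed set. We then choose an ellipsoid with dyadic entries and shortest description that lies between $\E'$ and its concentric dilation by $1+1/(32n^2)$.

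HRM also halts and returns $\hat x$ if an instruction is undefined, or if it would exceed the budgets for memory and scans obtained in the proof of Theorem \ref{th:main}. That proof shows that this cannot happen before $t$ is final. At all times, $\hat x\in\K_t$ and $t$ is nonincreasing.

\section{Convergence analysis of HRM}
Assumptions \ref{as:1} and \ref{as:2} hold throughout this section, and the lemmas refer to a center at a nonfinal level. The first lemma shows that the conditioning of a frame does not depend on the accuracy.

\begin{lemma}\label{lem:frame}
For a frame of depth $k$, let $P_k$ be the projection onto $\R^{J_{\le k}}$ along $\ker U_{\le k}$. For all $x\in\R^n$,
\begin{equation}\label{eq:upper}
\|x-P_kx\|_\C\le\kappa\|x\|_\C,\quad\|U_{\le k}x\|_\infty\le2\kappa\|x\|_\C,
\end{equation}
and for all $x\in\R^{J_{\le k}}$,
\begin{equation}\label{eq:lower}
\|x\|_\C\le4n\|U_{\le k}x\|_\infty.
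\end{equation}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

We call an error \emph{negligible} if its norm is at most $2^{\mathcal{O}(L)}\eta$, with a constant that does not depend on $C_0$. The proofs impose finitely many conditions, each asking that a negligible error be below a threshold $2^{-\mathcal{O}(L)}$. We choose $C_0$ to meet all of them.

\begin{lemma}\label{lem:round}
Consider a frame of depth $k-1$ satisfying \eqref{eq:Dhat}, and inputs of norm at most $2^{\mathcal{O}(L)}$. Every number kept by $\Lift_k$ or $\Red_k$ fits in a word. Their outputs differ negligibly from those obtained with exact solves and no rounding.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The next lemma is the key step. The cost of regeneration is independent of $L$, and the whole recursion fits in the space of $\mathcal{O}(q)$ vectors, whatever its depth.

\begin{lemma}\label{lem:cost}
A run of $\Lift_k$ or $\Red_k$, $k\le p+1$, makes at most $q(9p^4)^p$ oracle calls. Including all recursive calls, it uses $\mathcal{O}(nq)$ words besides the records.
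\end{lemma}
\begin{proof}See Appendix.\end{proof}

The following two lemmas concern the construction of a frame. Pivoting ensures that the precisions needed in the $p$ layers add up to only $\mathcal{O}(L)$.

\begin{lemma}\label{lem:exch}
Suppose that \eqref{eq:ab} holds and $|\log\alpha|,|\log\beta|=\mathcal{O}(L)$. Then $\Exch$ stops after $\mathcal{O}(b^2L)$ tests. At that time, every row of $D$ is the restriction to $J$ of a row \eqref{eq:row} satisfying (F1), and
\begin{equation}\label{eq:span}
N_k(s)/(4b)\le\|Ds\|_\infty\le2N_k(s)\qquad\forall s\in\R^J.
\end{equation}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{lemma}\label{lem:build}
The construction of Section III produces a frame of depth $p$ satisfying \eqref{eq:Dhat}, using $\mathcal{O}(n^2b^2L)$ tests. Its records occupy $\mathcal{O}(b^2L+n\log(m+2))$ bits in total.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

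We can now derive the recurrence for one stage.

\begin{theorem}\label{th:stage}
Let a stage start at a nonfinal level $t_0$ with a center $z$ of $\K_{t_0}$. Within $\mathcal{O}(n^2\Delta)$ ellipsoid steps, either the level becomes final, or the stage ends with a center of $\K_t$ and
\begin{equation}\label{eq:rec}
t-F^*\le2^{-\Delta}(t_0-F^*).
\end{equation}
Until then, the ellipsoid occupies $\mathcal{O}(n^2\Delta)$ bits.
\end{theorem}

\begin{proof}
Put $\tilde\K_s=U(\K_s-z)$, $R_0=2n\kappa\nu$ and $\rho=\vartheta/\nu$. By \eqref{eq:center} and Lemma \ref{lem:frame},
\begin{equation}\label{eq:sandwich}
\tfrac1{4n}\B\subseteq\tilde\K_{t_0}\subseteq R_0\B.
\end{equation}
We prove by induction that, before each step at a nonfinal level $t$,
\begin{equation}\label{eq:inv}
\tilde\K_{t-\omega}\subseteq\E,\qquad\tilde\K_t\text{ contains a ball of radius }2\rho.
\end{equation}
This holds initially by \eqref{eq:sandwich}. Since $t-F^*>2\omega$, \eqref{eq:inv} and Lemma \ref{lem:level}$(ii)$ imply that $\E$ contains a ball of radius $\rho$. Hence $\lambda_{\min}(S)\ge\rho$.

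\emph{Size of the ellipsoids.} In coordinates where $\E$ is the unit ball, the shallow-cut formulas \cite[Chapter 3]{GLS:88} give $\E'$ one semiaxis $(n+\frac12)/(n+1)$ and $n-1$ semiaxes $((n^2-\frac14)/(n^2-1))^{1/2}$. Their product is at most $e^{-1/(8(n+1))}$. Including the dilation, a step multiplies the volume by at most $e^{-1/(20n)}$ and the largest semiaxis by at most $1+1/n^2$. Thus \eqref{eq:inv} can persist for at most $20n^2\ln(R_0/\rho)=\mathcal{O}(n^2\Delta)$ steps. During these steps, $\|S\|$, $\|S^{-1}\|$ and $\|w\|$ are at most $2^{\mathcal{O}(\Delta)}$. An admissible update is therefore obtained by dilating $\E'$ by $1+1/(64n^2)$ and rounding each entry to $\mathcal{O}(\Delta)$ bits. This proves the bound on the description.

\emph{Accuracy of the queries.} Let $\delta=\rho/(16n^2)$. By Lemma \ref{lem:round}, each $y=\Lift_{p+1}(0,v)$ computed in the step satisfies $\|Uy-v\|\le\delta$, and in fact this error is negligible. Also, $\mu$ differs negligibly from $g^\top U^{-1}/\|g\|$, whose norm is at least $1/\|U\|\ge2^{-\mathcal{O}(L)}$. The two rows thus remain negligibly close after normalization, and we may assume $\|\mu\|=1$.

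\emph{A decrease of the level.} Suppose that $\tau<t$. Then $\tau\le t-\omega$, so $\tilde\K_\tau\subseteq\E$, and all $2n$ scanned points lie in $\K_\tau$. Let $w'=U\Lift_{p+1}(0,w)$. For each unit row $a$, the scanned points show that
\[
\max_{u\in\tilde\K_\tau}a(u-w')\ge\frac{\|aS\|_\infty}{4n}-2\delta\ge\frac{\|aS\|}{8n^2}.
\]
Comparing support functions gives
\begin{equation}\label{eq:john}
w'+\tfrac2\nu S\B\subseteq\tilde\K_\tau\subseteq\E\subseteq w'+2S\B.
\end{equation}
Consequently $z+\Lift_{p+1}(0,w)$ is a center of $\K_\tau$. If the stage continues, then $\lambda_{\min}(S)>\vartheta$, and \eqref{eq:john} gives the second part of \eqref{eq:inv} for the new level. If the stage ends, put $\theta=(\tau-F^*)/(t_0-F^*)$. By \eqref{eq:sandwich} and Lemma \ref{lem:level}$(ii)$, $\tilde\K_\tau$ contains a ball of radius $\theta/(4n)$. Hence $\theta/(4n)\le\lambda_{\min}(S)\le\vartheta$, which is \eqref{eq:rec}.

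\emph{Validity of the cut.} Suppose that the stage continues at a nonfinal level $t$, changed or not. Then $\bar F(x)=\tau>t-\omega$, so \eqref{eq:sep} applies to $\K_{t-\omega}$. Let $v=w\pm Se_i/(4n)$ be the point whose lift gave $x$. By the accuracy estimates above, every $u\in\tilde\K_{t-\omega}\subseteq R_0\B$ satisfies $\mu(u-v)\le\delta$. Therefore
\[
\mu(u-w)\le\frac{\|\mu S\|}{4n}+\delta\le\frac{\|\mu S\|}{2n}.
\]
The next ellipsoid thus contains $\tilde\K_{t-\omega}$, which completes the induction.
\end{proof}

\subsection{Trade-off between memory and oracle calls}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, let $\varepsilon\in(0,1]$, and let $1\le p\le\sqrt n$ be an integer. Put $\Lambda=\log(1/\varepsilon)+n^{3/2}\log n$. HRM returns an $\varepsilon$-solution of \eqref{eq:prob} using
\[
\mathcal{O}\Big(\frac{n^2}{p^2}\,\Lambda+n\log(m+2)\Big)
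\]
bits of memory between oracle calls, and
\[
\mathcal{O}\Big(n^4\big(m+n(9p^4)^p\big)\Lambda\Big)
\]
oracle calls.
\end{theorem}

\begin{proof}
The dummy variables at most double $n$, so $L=\mathcal{O}(\Lambda)$. Initially $t-F^*\le2$ and $z=0$ is a center. Since $p^2\Delta\ge L$, Theorem \ref{th:stage} shows that the level becomes final within $p^2$ stages. From that time on, $\hat x$ is an $\varepsilon$-solution by Lemma \ref{lem:level}$(i)$. It remains to bound the resources used up to that time; these bounds serve as the budgets.

By Lemma \ref{lem:build}, the frames require $\mathcal{O}(p^2n^2b^2L)=\mathcal{O}(n^4L)$ scans in total. The ellipsoid steps require $\mathcal{O}(p^2n^3\Delta)=\mathcal{O}(n^3L)$ scans. Each scan makes at most $m+1$ calls and is accompanied by $\mathcal{O}(1)$ lifts, reductions and further calls. Lemma \ref{lem:cost} and $q\le n$ give the bound on the calls.

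For the memory, note that $b^2=nq=n^2/p^2\ge n$. The records take $\mathcal{O}(b^2L+n\log(m+2))$ bits, and the ellipsoid takes $\mathcal{O}(n^2\Delta)=\mathcal{O}(b^2L)$ bits. The recursion takes $\mathcal{O}(nq)$ words, and the layer under construction takes $\mathcal{O}(b^2)$ words besides its labels. The remaining state consists of $\mathcal{O}(1)$ vectors, the level and counters, which fit within the same bound.
\end{proof}

\subsection{Linear convergence in linear memory}

\begin{corollary}\label{cor}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\log(1/\varepsilon)\ge n^{3/2}\log n+\log(m+2)$.\\
$(i)$ An $\varepsilon$-solution can be found with $\mathcal{O}(n\log\frac1\varepsilon)$ bits and $\mathcal{O}\big((mn^4+n^5(3n)^{2\sqrt n})\log\frac1\varepsilon\big)$ calls.\\
$(ii)$ For large $n$, an $\varepsilon$-solution can be found with $\mathcal{O}\big(n^2(\frac{\log\log n}{\log n})^2\log\frac1\varepsilon\big)$ bits and $(m+1)n^{\mathcal{O}(1)}\log\frac1\varepsilon$ calls.
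\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} with $p=\lfloor\sqrt n\rfloor$ and with $p=\lceil\log n/\log\log n\rceil$, respectively.
\end{proof}

Take $m=0$ and $\Y=\B$. By the lower bounds of \cite{WooSre:19,NemYud:83}, the memory in $(i)$ is optimal up to an absolute constant, and the number of calls is optimal up to a factor that depends only on $n$. Part $(ii)$ shows that polynomially many calls are compatible with $o(n^2\log(1/\varepsilon))$ bits.

The results also apply in the setting of \cite{SinNec:24} when $\Y$ is a convex body, as in its second-order cone example. If $f$ is $B_f$-Lipschitz on $\Y$ and $\dist(x,\X)\le c\max_j(h_j(x))_+$ there, an $\varepsilon$-solution satisfies
\[
\dist(\hat x,\X)\le c\varepsilon,\qquad|f(\hat x)-f^*|\le\max(1,cB_f)\varepsilon.
\]
If the constraint index is drawn at random, each index having conditional probability at least $\varrho/m$, we repeat a query until the required index appears. The memory is unchanged, and the expected number of calls grows by a factor of at most $m/\varrho$.

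\section{Discussion}
HRM establishes a complexity bound, and we report no numerical experiments. The factor $n^{\mathcal{O}(\sqrt n)}$ makes it impractical at the smallest memory, and the dimension-free rates of SHAM remain the relevant ones at moderate accuracy. We do not know whether this factor can be made polynomial in $n$. Function values are essential to our argument: they identify a fixed convex body, the current level set, for which all cuts of a frame are valid. A separation oracle for a small unknown set provides no such body.

\section*{Appendix}
\noindent(1) \textit{Proof of Lemma \ref{lem:level}:} We have $F^*\le\varepsilon f^*/4$ and $2\omega\le\varepsilon^2/4$. If $t$ is final and $x\in\K_t$, then $\varphi_j(x)\le\varepsilon(f^*+\varepsilon)/4$ for all $j$. For $j=0$ this gives $f(x)\le f^*+\varepsilon$. For $j\ge1$ it gives $3h_j(x)\le\varepsilon(2+\varepsilon)\le3\varepsilon$. This proves $(i)$.

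For $(ii)$, let $x^*$ minimize $F$ on $\Y$ and let $\theta=(s-F^*)/(t-F^*)$. By convexity, $(1-\theta)x^*+\theta\K_t\subseteq\K_s$.

For $(iii)$, part $(ii)$ applied to the levels $t$ and $1$ shows that $\K_t$ contains a ball of radius $\omega$. Hence the set $\frac12(\K_t-\K_t)$ contains both $\omega\B$ and $\C$. It is contained in both $n\B$ and $\nu\C$, which gives the claim.

\medskip
\noindent(2) \textit{Proof of Lemma \ref{lem:frame}:} Put $P_0=0$ and $x_l=P_lx-P_{l-1}x$. Then $x_l\in\R^{J_{\le l}}$, $U_{<l}x_l=0$ and $U_lx_l=U_lx$. Let $A_l=\|x\|_\C+\sum_{i\le l}\|x_i\|_\C$.

Take a row $u$ of $U_l$ and the functional $a$ associated with it by (F1). Since $a$ is a combination of rows of $U_{\le l}$, we have $ax=aP_lx$. Hence
\[
ux_l=ax_l=ax-\sum_{i<l}ax_i,
\]
so that $\|U_lx\|_\infty\le2A_{l-1}$. By (F2), $\|x_l\|_\C\le8bA_{l-1}$. It follows that $A_l\le(1+8b)^l\|x\|_\C\le\kappa\|x\|_\C$, which gives both parts of \eqref{eq:upper}. If $x\in\R^{J_{\le k}}$, then $x=\sum_{l\le k}x_l$, and summing (F2) gives \eqref{eq:lower}.

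\medskip
\noindent(3) \textit{Proof of Lemma \ref{lem:round}:} The matrix $T=U_{<k}[J_{<k}]$ is block upper triangular. Lemmas \ref{lem:level} and \ref{lem:frame} give $\|U_{<k}\|\le2^{\mathcal{O}(L)}$ and $\|T^{-1}\|\le4n^2$. Up to the rounding of their inputs, $\Lift_k$ is back substitution for $Ty[J_{<k}]=w-U_{<k}s$, and $\Red_k$ is forward substitution for $\mu T=a[J_{<k}]$.

A step \eqref{eq:refine} multiplies the error by at most $\eta^{1/p}\le1/2$ and adds at most $\sqrt b\,\eta$. So if $v$ is the exact value of a block, given the blocks already computed, then it is computed with error at most $\eta^2\|v\|+2\sqrt b\,\eta$.

Suppose that all equations treated so far have residuals at most $1$. Then $v$ is a block of the exact solution of the system whose right side is shifted by these residuals. Thus $\|v\|\le2^{\mathcal{O}(L)}$, with the same constant for all blocks. The new residuals are therefore negligible, and in particular at most $1$. By induction, all residuals obey one negligible bound. Multiplying by $T^{-1}$, and by $U_{<k}$ for the reduced row, proves the error estimate. Finally, all numbers kept lie in $\eta^2\Z$ and have magnitude at most $2^{\mathcal{O}(L)}$, so each fits in a word.

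\medskip
\noindent(4) \textit{Proof of Lemma \ref{lem:cost}:} Consider a lift or a reduction run simultaneously on at most $q$ vectors. The part of $U_{<k}$ that it uses splits into at most $p^2(p^2+p)\le2p^4$ tiles, each read at most once in the substitution. The solves read at most $p$ diagonal blocks, of $p^2$ tiles each, $2p$ times. This makes at most $4p^4$ recursive calls, all to earlier layers.

Hence $\Tile_k$ makes at most $q$ oracle calls itself and at most $8p^4$ recursive calls. By induction it makes at most $q(9p^4)^{k-1}$ oracle calls in total, which gives the first claim.

For the memory, consider a run of $\Tile_k$ that is waiting for $\Tile_l$. If it is lifting, the blocks $J_1,\dots,J_{l-1}$ of its vectors have not yet been created. If it is reducing, these blocks have already been erased, and outside $J_{<k}$ it keeps only the requested columns. In both cases it holds $\mathcal{O}((k-l)bq)$ words, including the workspace for \eqref{eq:refine} and its indices. The run that is currently querying the oracle, in layer $l$, holds $\mathcal{O}(lbq)$ words. For a stack of layers $k_1>\dots>k_r$, the total is therefore
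\[
\mathcal{O}\Big(bq\Big(\sum_{i<r}(k_i-k_{i+1})+k_r\Big)\Big)=\mathcal{O}(bq\,k_1)=\mathcal{O}(nq).
\]
The outermost lift or reduction adds $\mathcal{O}(n)$ words.

\medskip
\noindent(5) \textit{Proof of Lemma \ref{lem:exch}:} In each test, $N_k(s-s^*)\le1/16$ by \eqref{eq:ab}. Lemma \ref{lem:round} then gives $\|y-\ell(s^*)\|_\C\le1/8$.

Suppose that the test gives a cut $a$. By Lemma \ref{lem:round}, $u=\Red_k(a)$ equals $a+e$ minus a combination of rows of $U_{<k}$, with $e$ negligible. Together with \eqref{eq:cut}, this gives (F1). The new row $d=u[J]$ satisfies
\[
dv=u\,\ell(v)=(a+e)\ell(v)\qquad\forall v\in\R^J.
\]
Hence $|dv|\le2N_k(v)$. Moreover $N_k(s^*)\le2\beta/\alpha\le2^{\mathcal{O}(L)}$, so
\[
ds^*\ge ay-\tfrac18-\|e\|_*N_k(s^*)\ge\tfrac23.
\]
Replacing row $r$ by $d$ multiplies $\det D$ by $dD^{-1}e_r\ge3ds^*\ge2$. The entries of $D$ never exceed $2\beta$ in magnitude, and initially $\det D=(\alpha/8)^{|J|}$. There are therefore at most $b\log(16b\beta/\alpha)=\mathcal{O}(bL)$ replacements and $\mathcal{O}(b^2L)$ tests.

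If row $r$ passes its test, then $N_k(s^*)\le9/8$. A vector that was scaled down would have $N_k(s^*)\ge2$, so no scaling occurred and $N_k(D^{-1}e_r)\le4$. At termination this holds for every $r$. Expanding $s=\sum_r(Ds)_rD^{-1}e_r$ gives the left inequality in \eqref{eq:span}.

An initial row $d$ satisfies $|dv|\le N_k(v)/8$. If it were still in position $r$, we would have $1=dD^{-1}e_r\le1/2$. So every row has been replaced, and the right inequality in \eqref{eq:span} follows.

\medskip
\noindent(6) \textit{Proof of Lemma \ref{lem:build}:} Assume that the first $k-1$ layers form a frame satisfying \eqref{eq:Dhat}. Since $\ell(s)=s-P_{k-1}s$, Lemmas \ref{lem:level} and \ref{lem:frame} give
\[
\|s\|/n\le N_k(s)\le\kappa\nu\|s\|/\omega.
\]
So $\alpha_0,\beta_0$ satisfy \eqref{eq:ab}. By \eqref{eq:span}, $\alpha_k$ and $\beta_k$ satisfy \eqref{eq:ab} on $\R^{J_k}$, and each is within a factor $16b$ of the best possible constant. Lemma \ref{lem:exch} then gives (F1). It also gives (F2), because the vectors in (F2) are the vectors $\ell(s)$ with $s\in\R^{J_k}$, and $U_k\ell(s)=D_ks$. Further,
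\[
\|D_k^{-1}\|\le4b^{3/2}/\alpha_k,\qquad\|D_k-\hat D_k\|\le\alpha_k\eta^{1/p}/(16b^2).
\]
The product of these bounds is at most $\eta^{1/p}/4$, which implies \eqref{eq:Dhat}. The whole construction runs $\Exch$ at most $n^2+p$ times, which gives the number of tests.

An entry of an address in layer $k$ needs $\log(\beta_k/\alpha_k)+\mathcal{O}(1)$ bits. An entry of $\hat D_k$ needs $\log(\beta_k/\alpha_k)+\mathcal{O}(L/p+\log n)$ bits. Each layer has $2b^2$ such entries. The index sets, signs, labels and grid sizes take $\mathcal{O}(nL+n\log(m+2))$ bits in all. It is therefore enough to prove
\begin{equation}\label{eq:tele}
\sum_{k=1}^p\log(\beta_k/\alpha_k)=\mathcal{O}(L).
\end{equation}

Let $\gamma_k=\max_{i\notin J_{<k}}N_k(e_i)$ for $k\le p$, and let $\gamma_{p+1}=1/n$. We claim that, for $s\in\R^{J_k}$,
\begin{equation}\label{eq:pivot}
\frac{\gamma_{k+1}}{\kappa(9b)^{b+1}}\|s\|_\infty\le N_k(s)\le b\gamma_k\|s\|_\infty.
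\end{equation}
The right inequality is the triangle inequality. For $k=p$, the left one follows from $N_k(s)\ge\|s\|/n$.

Let $k<p$, and list $J_k$ as $i_1,\dots,i_b$ in the order of selection. For $1\le r\le b+1$ define the seminorm
\[
Q_r(s)=\min\{N_k(s+v):v\in\R^{\{i_1,\dots,i_{r-1}\}}\}.
\]
For $r\le b$ put $\pi_r=Q_r(e_{i_r})$, and let $\pi=\min_r\pi_r$. By \eqref{eq:span} and the selection rule, $Q_r(e_i)\le8b\pi_r$ for all $i\notin J_{<k}$. Thus, for $s\in\R^{J_k}$,
\[
N_k(s)\ge Q_r(s)\ge\pi_r\Big(|s_{i_r}|-8b\sum_{r'>r}|s_{i_{r'}}|\Big).
\]
Backward induction on $r$ gives $\|s\|_1\le(9b)^bN_k(s)/\pi$.

Now let $i\notin J_{\le k}$. Since $Q_{b+1}(e_i)\le8b\pi$, there is a vector $x\in e_i+\R^{J_{\le k}}$ with $\|x\|_\C\le8b\pi$. By \eqref{eq:upper},
\[
N_{k+1}(e_i)=\|x-P_kx\|_\C\le8b\kappa\pi.
\]
Hence $\pi\ge\gamma_{k+1}/(8b\kappa)$, which proves \eqref{eq:pivot}.

It follows that
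\[
\log(\beta_k/\alpha_k)\le\log(\gamma_k/\gamma_{k+1})+\mathcal{O}((b+p)\log n).
\]
The first terms telescope. As $\gamma_1\le\nu/\omega$ and $p(b+p)\le2n$, the sum in \eqref{eq:tele} is at most $\log(n\nu/\omega)+\mathcal{O}(n\log n)=\mathcal{O}(L)$.

\end{document}
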